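# The Optimal Dimension Penalty of Coordinate-wise Coin Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-free algorithms exploit sparse or unevenly scaled gradients by betting on each coordinate separately. When the scales of the coordinates are unknown, this adds a penalty to the regret. In the gradient temporal difference method of Jacobsen and Chan (2021), the penalty is linear in the dimension $d$. We ask how small it can be. Sort the magnitudes of the comparator's entries as $u^\downarrow_1\ge u^\downarrow_2\ge\cdots$, and separately sort the largest gradient magnitudes observed on the coordinates as $h^\downarrow_1\ge h^\downarrow_2\ge\cdots$. Up to absolute constants, the optimal penalty is
$$\sum_j h^\downarrow_j\,\frac{u^\downarrow_1+\dots+u^\downarrow_j}{j},$$
plus a Lorentz-norm term that is itself necessary up to logarithms. We prove a lower bound for every pair of sorted profiles and give one algorithm that matches all of them. A simpler algorithm takes $O(d\log T)$ time per round and loses a logarithmic factor. Neither regret bound contains $d$, even inside a logarithm. The guarantees carry over to off-policy policy evaluation.

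## 1 Introduction

A basic aim of adaptive online learning is to pay for each feature according to its importance. For gradients $g_1,\dots,g_T$ and a comparator $u$, the natural target is regret of order $\sum_i|u_i|\sqrt{\sum_t g_{t,i}^2}$. This is the bound of gradient descent with every coordinate's step-size tuned in hindsight. It refines the guarantee of AdaGrad (Duchi et al., 2011).

Running a coin-betting algorithm (Orabona and Pál, 2016) on each coordinate meets this target up to logarithms and an additive penalty. The penalty arises because a bettor needs to know how large its next gradient can be. Jacobsen and Chan (2021) supply this information by clipping each coordinate at its running maximum. They pay $dD_\infty G_\infty$, where $D_\infty$ and $G_\infty$ bound the entries of the decisions and the gradients. Their algorithm PFGTD+ is therefore only "almost dimension-free", and they leave open whether removing the penalty is worth the computation. In high dimensions the penalty can be the largest term in the bound.

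Several alternatives are known. One can give every bettor the same global range, at a cost of $G_\infty\|u\|_1$ and a further $\log d$ (see Cutkosky and Sarlós, 2019). One can accept a cubic dependence on the comparator (Cutkosky, 2019a; Mhammedi and Koolen, 2020). The closest work is that of Cutkosky and Mhammedi (2024). Applied coordinate-wise, it pays $\sum_i\psi(|u_i|)+\sum_i\psi^*(h_i)$ up to logarithms, where $h_i=\max_t|g_{t,i}|$. The convex function $\psi$, quadratic in their main result, must be fixed in advance. Finally, Bhaskara et al. (2020) attain the AdaGrad and dimension-free bounds simultaneously, but with diameters of the domain in place of the comparator.

In this paper we determine the optimal penalty. No amount of computation removes it, because a coordinate that has seen only small gradients may simply have been lucky. The size of this risk can, however, be inferred from the other coordinates. Our algorithms do so by making the bettors buy insurance from shared funds, which pay for the clipped part of each gradient. Given a bound on the Euclidean norm of the gradients, they compete with the best $\psi$ in hindsight, up to logarithms and the Lorentz term.

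## 2 Preliminaries

In online linear optimization (OLO), the learner plays $w_t\in\mathbb R^d$ and then observes $g_t\in\mathbb R^d$. Its regret is $R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle$. We consider deterministic learners, since a randomized learner can be replaced by its mean prediction. Let $V_i=\sum_tg_{t,i}^2$ and $h_i=\max_t|g_{t,i}|$. The coordinate-wise and dimension-free benchmarks are
$$C(u)=\sum_i|u_i|\sqrt{V_i},\qquad E(u)=\|u\|\sqrt{\textstyle\sum_t\|g_t\|^2}.$$

**Gradient temporal difference learning.** GTD2 seeks a saddle point of
$$\mathcal L(\theta,y)=\mathbb E\big[\rho\,(r+\gamma\theta^\top\phi'-\theta^\top\phi)\,\phi^\top y-\tfrac12(\phi^\top y)^2\big]$$
over a compact convex set $\mathcal Z=\Theta\times\mathcal Y$ (Liu et al., 2018). Here $\phi,\phi'$ are the features of a transition, $r$ is its reward, $\rho$ its importance ratio and $\gamma$ the discount. When the data are bounded, each independent transition gives a bounded unbiased estimate of $(\nabla_\theta\mathcal L,-\nabla_y\mathcal L)$. These estimates can be passed to an OLO algorithm.

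**Notations.** The norm $\|\cdot\|$ is Euclidean, $x_+=\max\{x,0\}$ and $\ln_+x=\ln\max\{x,1\}$. A *profile* is a non-negative, non-increasing vector. The profile $v^\downarrow$ lists the numbers $|v_i|$ in decreasing order. Inequalities between vectors are entrywise. Define
$$S(u,h)=\sum_ju^\downarrow_jh^\downarrow_j,\qquad H(u,h)=\sum_j\frac{h^\downarrow_j}{j}\sum_{i\le j}u^\downarrow_i,\qquad \|u\|_{2,1}=\sum_ju^\downarrow_j\big(\sqrt j-\sqrt{j-1}\big).$$
Both $S$ and $H$ are subadditive in each argument and monotone in the magnitudes of the entries. We have $S\le H\le(1+\ln d)S$, and Hardy's inequality gives $H(u,h)\le2\|u\|\|h\|$. The Lorentz norm satisfies $\|u\|\le\|u\|_{2,1}\le\|u\|\sqrt{1+\ln d}$.

**Assumptions.**

- **(A1)** *(boundedness)* The learner knows a number $G$ with $\|g_t\|\le G$ for all $t$. It knows nothing else about individual coordinates.
- **(A2)** *(horizon)* The horizon $T\ge2$ is known.

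Section 3.3 removes the knowledge of $G$ on bounded domains.

## 3 The Optimal Dimension Penalty

Section 3.1 shows that the penalties $H$ and $G\|u\|_{2,1}$ are necessary. Section 3.2 constructs algorithms that pay no more. Section 3.3 adds constraints and returns to policy evaluation.

### 3.1 From Missing Mass to Lower Bounds

The obstruction is the missing mass of Good (1953). Let $d=T$ and $g_t=e_{I_t}-\mathbf 1/T$, where the $I_t$ are independent uniform coordinates. The gradients have mean zero, so every learner has expected loss zero. In expectation, at least a quarter of the coordinates are never drawn. Let $u$ equal $1/\sqrt T$ on those coordinates and zero elsewhere. Then
$$\|u\|\le1,\qquad C(u)\le1,\qquad \mathbb E\,R_T(u)\ge\sqrt T/4.$$
Thus a bound of $\widetilde O(G+C(u)+G\|u\|)$ is impossible. A knockout tournament extends this example to arbitrary profiles.

**Theorem 1.** *Let $m\ge2$ be an integer, let $T\ge md$, and let $a,b$ be profiles with $b_1\le G$. For every algorithm there are gradients satisfying (A1) and a comparator $u$ such that $u^\downarrow\le a$, $h^\downarrow\le b$, and*
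$$R_T(u)\ge\tfrac18H(a,b),\qquad C(u)\le H(a,b)/\sqrt m .$$

Suppose an algorithm guarantees $R_T(u)\le K\,C(u)+F(u^\downarrow,h^\downarrow)$, with $K\ge1$ and $F$ non-decreasing. If $\lfloor T/d\rfloor\ge256K^2$, then Theorem 1 forces
$$F(a,b)\ge H(a,b)/16\qquad\text{for all profiles with }b_1\le G.\tag{1}$$
For flat profiles $H(a,b)=d\,a_1b_1$, so the penalty of Jacobsen and Chan has the right order in that case. For other profiles $H$ can be much smaller. A second term is needed in order to adapt to all profiles at once.

**Proposition 1.** *Let $1\le K\le\sqrt T/8$ and $1+\log_2d\le T$. Suppose an algorithm guarantees $R_T(u)\le K\big(C(u)+H(u,h)\big)+F(u^\downarrow)$ under (A1), with $F$ non-decreasing. Then $F(a)\ge c\,G\|a\|_{2,1}/\ln(2K)$ for every profile $a$, where $c>0$ is an absolute constant.*

Both results are proved in Appendix A.

### 3.2 Algorithms for Insured Betting

We describe the algorithms for $G=1$; in general, divide the gradients by $G$. Fix $\epsilon>0$ and let $\kappa=\epsilon/(8T^2)$. A *scale* is a power of two $\tau\in[d^{-1/2},4T]$. Write
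$$h_{t,i}=\max_{t'<t}|g_{t',i}|,\qquad L_{t,i}=\sum_{t'<t}|g_{t',i}|,$$
both of which are zero at $t=1$.

An *account* $\alpha=(i,\sigma,\tau)$ bets on coordinate $i$ with sign $\sigma\in\{\pm1\}$, and clips its gradients at $\tau$. It is *live* in round $t$ if $h_{t,i}\le\tau<L_{t,i}$. Its *stake* $x_\alpha$ starts at $\kappa\tau$ and changes only while it is live. Paying a *premium* $\pi\ge0$ multiplies the stake by $e^{-\pi/(2\tau)}$.

A *fund* of scale $\tau$ has a *score* $Z$, initially zero, and a *level* $c=\kappa\tau e^{\tau Z/2}$. Premiums raise scores and claims lower them. The *capital* of the system is
$$\Psi=\sum_{\text{accounts}}2\tau x_\alpha+\sum_{\text{funds}}\frac{2c}{\tau}.$$

> **Algorithm 1: Insured Betting**
>
> For $t=1,\dots,T$:
> 1. Apply the non-negative premiums that minimize the resulting capital $\Psi$.
> 2. Play $w_{t,i}=\sum\sigma x_\alpha$, summing over the live accounts of coordinate $i$. Receive $g_t$.
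> 3. For each live account, let $\ell_{t,\alpha}$ be $\sigma g_{t,i}$ clipped to $[-\tau,\tau]$. Multiply $x_\alpha$ by $1-\ell_{t,\alpha}/(2\tau)$.
> 4. For each fund, compute its claim $\Delta$ and lower its score by $2\Delta$.

Step 3 is the Prod update (Cesa-Bianchi et al., 2007) on a grid of learning rates, in the spirit of Chen et al. (2021). Using an auxiliary learner to control clipping errors is related to the epigraph constraint of Cutkosky and Mhammedi (2024). Here the auxiliary learners are shared by all coordinates. It remains to specify the funds, and we give two designs.

**Pooled funds.** There is one fund per scale. Each live account pays its own premium, which is added to the score of the fund of its scale. The claim on that fund is
$$\Delta_{t,\tau}=\sum_{i:\ h_{t,i}\le\tau<L_{t,i}}(|g_{t,i}|-\tau)_+ .$$
Step 1 then separates over scales. It raises the level $c$ to the solution $c'$ of
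$$\ln(c'/c)=\tau^2\sum_{\text{live }\alpha\text{ of scale }\tau}\ln_+(x_\alpha/c'),$$
and replaces each live stake by $\min\{x_\alpha,c'\}$. The equation is monotone and piecewise linear in $\ln c'$, so median search solves it in linear time. Since $L_{t,i}\le Th_{t,i}$, a coordinate has live accounts at no more than $\lceil\log_2T\rceil$ scales. A round therefore takes $O(d\log T)$ operations.

Below, $\Lambda=\ln\big(8T^2(1+\|u\|/\epsilon)\big)$.

**Theorem 2.** *Under (A1) and (A2), Algorithm 1 with pooled funds guarantees, for all $u\in\mathbb R^d$,*
$$R_T(u)\le\epsilon G+3\sqrt\Lambda\,C(u)+6\Lambda\,S(u,h)+8\Lambda G\|u\|_{2,1}.$$

The sorted product $S(u,h)$ is at most $\sum_i\psi(|u_i|)+\sum_i\psi^*(h_i)$ for every $\psi$, by the Fenchel–Young inequality. It is also at most $\|u\|_X\|h\|_{X^*}$ for every norm $X$ that is invariant under permutations and sign changes. Theorem 2 attains all of these penalties together.

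The gain can be polynomial. Let $d=T^2$, and suppose that $|u_j|=j^{-1/4}$ and $|g_{t,j}|=j^{-3/4}$ after an unknown permutation of the coordinates. Theorem 2 gives regret $\widetilde O(\sqrt T)$. In contrast, $E(u)$, the AdaGrad bound $\|u\|_\infty\sum_i\sqrt{V_i}$ and the quadratic penalty $\|u\|^2+\|h\|^2$ all have order $T$. The penalty $G_\infty\|u\|_1$ has order $T^{3/2}$.

The logarithm multiplying $S$ cannot be dropped. In Theorem 1, take $m=d=\sqrt T$ and $b=G\mathbf 1$, and let $a$ be the indicator of $\sqrt d$ coordinates. Then $H(a,b)\ge\frac14S(a,b)\ln T$, while the other terms are polynomially smaller. Our second design pays such a logarithm only when the lower bound requires it.

**Graded funds.** At each scale $\tau$ there are funds $k=0,\dots,\lceil\ln d\rceil$, with schedules
$$f_{\tau,k}(P)=\int_0^P\min\{1,e^{v/(2\tau)-k}\}\,dv .$$
In round $t$ there is one premium $\pi_{i,\tau}$ for each pair with $h_{t,i}\le\tau$. A live account $(i,\sigma,\tau')$ pays $\sum_{\tau\ge\tau'}\pi_{i,\tau}$. Let $P_{i,\tau}$ be the running total of $\pi_{i,\tau}$. When it increases, the score of each fund $(\tau,k)$ increases by the change in $f_{\tau,k}(P_{i,\tau})$. The claim on that fund is
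$$\Delta_{t,\tau,k}=\tau\sum_{i:\ h_{t,i}\le\tau<|g_{t,i}|}f'_{\tau,k}(P_{i,\tau}).$$
Step 1 now minimizes a differentiable, coercive convex function of $O(d\log(dT))$ non-negative variables.

**Theorem 3.** *Under (A1) and (A2), Algorithm 1 with graded funds guarantees, for all $u\in\mathbb R^d$,*
$$R_T(u)\le\epsilon G+3\sqrt\Lambda\,C(u)+4\Lambda\sum_i|u_i|h_i+12\,H(u,h)+8\Lambda G\|u\|_{2,1}.$$

The unsorted sum $\sum_i|u_i|h_i$ is at most $C(u)$. Theorem 3 therefore has the form considered in (1), with $K=7\Lambda$. Its main penalty $12H$ matches the lower bound $H/16$ for every pair of profiles, and Proposition 1 accounts for its Lorentz term. Theorems 2 and 3 are proved in Appendix B.

### 3.3 From Insured Betting to Policy Evaluation

PFGTD+ adds the iterates of a coordinate-wise learner and a dimension-free learner. Under constraints, the two must share one clipping rule, so both inherit the factor $d$. Insured betting needs no external clipping of individual coordinates, and this conflict disappears.

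**Proposition 2.** *Let $\mathcal W\ni0$ be closed and convex, with $\|w\|\le D$ on $\mathcal W$. There is an algorithm that plays in $\mathcal W$, does not know $G=\max_t\|g_t\|$, and guarantees for all $u\in\mathcal W$ that $R_T(u)\le O(\log^2T)\,B(u)$, where*
$$B(u)=GD+\min\big\{E(u),\ C(u)+S(u,h)+G\|u\|_{2,1}\big\}.$$
*If $\mathcal W$ is a box, a round takes $O(d\log T)$ operations. In general, the algorithm uses a number of updates and Euclidean projections that is polynomial in $T$.*

Each of $GD$, $S(u,h)$ and $G\|u\|_{2,1}$ is at most $dD_\infty G_\infty$ when $D$ is the radius of $\mathcal W$. We do not use the usual Euclidean constraint-set reduction, because it controls the norm of each gradient but can move its mass between coordinates.

**Corollary 1.** *Run the algorithm of Proposition 2 on $\mathcal Z\ni0$ with the GTD2 estimates $\hat g_t$, where $\|\hat g_t\|\le G$ almost surely. Let $g_t$ be the conditional mean of $\hat g_t$, and let $(\bar\theta,\bar y)$ be the average iterate. For every comparator $u=(\theta,y)\in\mathcal Z$, which may depend on the data,*
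$$\mathbb E\big[\mathcal L(\bar\theta,y)-\mathcal L(\theta,\bar y)\big]\le O(\log^2T)\,\frac{\mathbb E\,B(u)}{T},$$
*where $C$, $E$ and $h$ are computed from the entries $|\hat g_{t,i}|+|g_{t,i}|$.*

Choosing $u$ to be a maximizer bounds the expected duality gap over $\mathcal Z$, or over any compact subset of it. Both statements are proved in Appendix C.

## 4 Conclusion

We have identified the penalty for coordinate-wise parameter-free learning with unknown coordinate scales. It depends on the sorted profiles of the comparator and of the gradient ranges, and a single algorithm attains it for all profiles.

Three questions remain. First, graded funds require a convex program in each round, and we do not know whether Theorem 3 can be achieved in near-linear time. Second, our constrained algorithm is fast only for boxes; the Euclidean ball is the natural next case. Finally, our results are theoretical, and pooled funds have yet to be tested on large prediction problems.

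## A Proofs of the Lower Bounds

In both constructions the gradients take finitely many values and have conditional mean zero. Hence $\mathbb E\,R_T(u)=-\mathbb E\sum_t\langle g_t,u\rangle$, even when $u$ depends on the whole sequence.

### A.1 Proof of Theorem 1

*Proof:* Start with a pool containing all coordinates, and run phases $j=d,d-1,\dots,1$ of $m$ rounds each. During phase $j$ the pool has $j$ members.

A round is *active* if no spike has occurred earlier in its phase. In an active round, a spike occurs with probability $1/m$ and hits a uniformly random member $I$ of the pool. The gradient is
$$g_t=b_j\Big(\mathbb 1\{\text{spike}\}\,e_I-\frac{\mathbf 1_{\text{pool}}}{mj}\Big).$$
All other gradients are zero. The conditional mean is zero. Also $\|g_t\|\le b_j\le G$, since in a spike round $\|g_t\|^2=b_j^2\big(1-\frac2{mj}+\frac1{m^2j}\big)$.

Let $A_j$ be the event that phase $j$ has no spike. At the end of the phase one coordinate $i_j$ leaves the pool. It is the coordinate that was hit or, on $A_j$, the member with the smallest index. Set $u_{i_j}=a_j\mathbb 1\{A_j\}$, so that $u^\downarrow\le a$. Coordinate $i_j$ takes part only in phases $l\ge j$. Hence $h_{i_j}\le b_j$ and $h^\downarrow\le b$.

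Let $n_l\le m$ be the number of active rounds in phase $l$. On $A_j$,
$$-\sum_tg_{t,i_j}=\sum_{l\ge j}\frac{n_l}{m}\,\frac{b_l}{l},\qquad \sqrt{V_{i_j}}\le\frac1{\sqrt m}\sum_{l\ge j}\frac{b_l}{l}.$$
The second relation gives $C(u)\le H(a,b)/\sqrt m$ for every outcome.

Next, $\Pr(A_j)=(1-1/m)^m\ge1/4$, and $n_j=m$ on $A_j$. For $l>j$, the variable $n_l$ is independent of $A_j$, and $\mathbb E\,n_l/m=1-(1-1/m)^m\ge1/2$. Therefore
$$\mathbb E\,R_T(u)\ge\frac18\sum_{j\le l}\frac{a_jb_l}{l}=\frac18H(a,b).$$
Some outcome attains at least this value. ∎

### A.2 Proof of Proposition 1

*Proof:* Let $B_0=\{1\}$, and let $B_l=\{2^{l-1}+1,\dots,2^l\}$ for $1\le l\le\log_2d$. Put $v_l=\mathbf 1_{B_l}/\sqrt{|B_l|}$ and $\omega_l=a_{2^l}\sqrt{|B_l|}$. Then $\sum_l\omega_lv_l\le a$, and
$$\|a\|_{2,1}\le\sum_j\frac{a_j}{\sqrt j}\le\sum_la_{2^l}2^{l/2}\le\sqrt2\sum_l\omega_l .$$
Let $k=1+4\lceil\log_2(32K+1)\rceil$. Choose a residue class $\mathcal R$ of indices modulo $k$ with $\sum_{l\in\mathcal R}\omega_l\ge\|a\|_{2,1}/(\sqrt2k)$.

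If the sizes of $B_l$ and $B_{l'}$ have ratio $r\ge1$, in either order, then
$$H(v_l,v_{l'})\le r^{-1/2}(1+\ln r)\le2r^{-1/4}.$$
Consecutive sizes within $\mathcal R$ have ratio at least $2^{k-1}\ge(32K+1)^4$. Summing two geometric series gives, for $l\in\mathcal R$,
$$H(v_l,v_l)=1,\qquad\sum_{l'\in\mathcal R\setminus\{l\}}H(v_l,v_{l'})\le\frac1{8K}.$$

List the vectors $v_l$ for $l\in\mathcal R$, and pad the list with zero vectors to length $T$. In each round, draw an entry uniformly and independently. Let $g_t$ be $G$ times the difference between that entry and the mean of the list. The supports are disjoint, so $\|g_t\|^2\le G^2\big((1-1/T)^2+(T-1)/T^2\big)\le G^2$.

Let $u=\sum\omega_lv_l$ and $\Omega=G\sum\omega_l$, where both sums range over the $l\in\mathcal R$ that are never drawn. Then $u^\downarrow\le a$, $-\sum_t\langle g_t,u\rangle=\Omega$ and $C(u)=\Omega/\sqrt T$. For each undrawn $l$ we have $h\le Gv_l/T+G\sum_{l'\in\mathcal R\setminus\{l\}}v_{l'}$. Subadditivity then gives $H(u,h)\le\Omega\big(\frac1T+\frac1{8K}\big)$.

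Each index is undrawn with probability at least $1/4$. Taking expectations in the assumed guarantee yields
$$F(a)\ge\Big(1-\frac K{\sqrt T}-\frac KT-\frac18\Big)\mathbb E\,\Omega\ge\frac12\,\mathbb E\,\Omega\ge\frac{G\|a\|_{2,1}}{8\sqrt2\,k}.$$
Since $k=O(\ln(2K))$, the claim follows. ∎

## B Proofs of Theorems 2 and 3

Throughout this appendix, $G=1$. We first show that the capital pays for the learner's losses. We then bound the final capital from below, one level set of $u$ at a time.

### B.1 Solvency

**Lemma 1.** *For both designs, $\sum_t\langle g_t,w_t\rangle\le\Psi_{\rm start}-\Psi_{\rm end}$.*

*Proof:* Step 1 cannot increase $\Psi$, because zero premiums are allowed. Step 3 lowers it by exactly $\sum_{\text{live}}\ell_{t,\alpha}x_\alpha$. It remains to show that step 4 lowers it by at least the uncovered loss
$$Q_t=\sum_{\text{live}}(\sigma g_{t,i}-\ell_{t,\alpha})x_\alpha .$$
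An account contributes $(|g_{t,i}|-\tau)_+x_\alpha$ to $Q_t$ if $\sigma g_{t,i}>0$, and at most zero otherwise. After step 1, the derivative of $\Psi$ in every premium is non-negative.

For pooled funds, this optimality condition says that each live stake is at most the level of its fund. Hence $Q_t\le\sum_\tau c_\tau\Delta_{t,\tau}$.

For graded funds, it says that whenever $h_{t,i}\le\tau$,
$$\sum_{\text{live }(i,\sigma,\tau'),\ \tau'\le\tau}x_{(i,\sigma,\tau')}\le\sum_kc_{\tau,k}\,f'_{\tau,k}(P_{i,\tau}).$$
Summing a geometric series shows that $(|g_{t,i}|-\tau')_+\le\sum_{\tau'\le\tau<|g_{t,i}|}\tau$. For a live account, every $\tau$ in this sum satisfies $h_{t,i}\le\tau$. Exchanging the sums gives $Q_t\le\sum_{\tau,k}c_{\tau,k}\Delta_{t,\tau,k}$.

In both designs, a claim at scale $\tau$ satisfies $\Delta\le\sum_ig_{t,i}^2/\tau\le1/\tau$. Since $1-e^{-z}\ge z/2$ on $[0,1]$, step 4 releases $\frac{2c}\tau(1-e^{-\tau\Delta})\ge c\Delta$ from each fund. ∎

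### B.2 Final Scores

Let $P_\alpha$ be the total premium paid by account $\alpha$, and let $N_\tau=|\{i:h_i>\tau\}|$.

A pooled fund ends with score
$$Z_\tau=\sum_{\alpha\text{ of scale }\tau}P_\alpha-2\sum_t\Delta_{t,\tau}.\tag{2}$$
Each coordinate makes at most one positive claim at each scale, so $Z_\tau\ge-2\sum_i(h_i-\tau)_+$.

For graded funds, $P_{i,\tau}$ is frozen once coordinate $i$ has exceeded $\tau$. The final score is therefore
$$Z_{\tau,k}=\sum_i\Big(f_{\tau,k}(P_{i,\tau})-2\tau f'_{\tau,k}(P_{i,\tau})\,\mathbb 1\{h_i>\tau\}\Big).$$
The schedule satisfies $f_{\tau,k}(P)\ge(P-2\tau k)_+$. It also satisfies $f_{\tau,k}(P)-2\tau f'_{\tau,k}(P)\ge-2\tau e^{-k}$: equality holds for $P\le2\tau k$, and the left side increases afterwards. Thus, for every set $I$ of coordinates,
$$Z_{\tau,k}\ge\sum_{i\in I:\ h_i\le\tau}P_{i,\tau}-2\tau\big(k|I|+e^{-k}N_\tau\big).\tag{3}$$

For sums over scales we have $\sum_{\tau<x}\tau\le2x$ and $\sum_{\tau<x}\tau^2\le\frac43x^2$. Moreover, $\sum_ih_i^2\le T$. Using the bound after (2), or (3) with $I=\emptyset$, we obtain for both designs
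$$\sum_{\text{funds}}\tau Z\ge-5T.\tag{4}$$

### B.3 A Level-set Decomposition

Fix $u$. For $0\le s<\|u\|_\infty$, let $I_s=\{i:|u_i|>s\}$ and $M_s=|I_s|$. All integrals below are over this range. Since $M_s\ge j$ exactly when $s<u^\downarrow_j$,
$$\int\sqrt{M_s}\,ds=\|u\|_{2,1},\qquad\int\sum_{j\le M_s}h^\downarrow_j\,ds=S(u,h),\qquad\int\sum_jh^\downarrow_j\min\Big\{1,\frac{M_s}j\Big\}ds=H(u,h).\tag{5}$$

For each level $s$, choose a *floor* $\lambda_s\in[M_s^{-1/2},2]$. For each scale $\tau\ge\lambda_s$, also choose one fund of that scale, and call its final score $Z_\tau(s)$. These choices will depend on $s$ only through $I_s$.

For $i\in I_s$, let $\tau_i(s)$ be the least power of two that is at least
$$\max\big\{\lambda_s,\ h_i,\ \sqrt{V_i/(8\Lambda)}\big\}.$$
This is a valid scale. Let $\alpha_i(s)=(i,\operatorname{sign}u_i,\tau_i(s))$, and define
$$U_s=\sum_{i\in I_s}P_{\alpha_i(s)}-\sum_{\tau\ge\lambda_s}Z_\tau(s).$$

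**Lemma 2.** *For both designs and any such choices,*
$$R_T(u)\le\epsilon+3\sqrt\Lambda\,C(u)+4\Lambda\|u\|_{2,1}+\int\Big(4\Lambda\sum_{i\in I_s}\max\{\lambda_s,h_i\}+U_s\Big)ds .$$

*Proof:* Let $p_\alpha$ be the measure of the set of levels at which account $\alpha$ is chosen. Let $n$ be the corresponding measure for a fund. If $\tau\ge\lambda_s$, then $s\le\|u\|/\sqrt{M_s}\le\tau\|u\|$. Hence $p_\alpha$ and $n$ are at most $\tau\|u\|$, which gives
$$\ln\Big(1+\frac{p_\alpha}{\kappa\tau}\Big)\le\Lambda,\qquad\ln\Big(1+\frac n{\kappa\tau}\Big)\le\Lambda .$$
This is the step that keeps $d$ out of the logarithm. We will use the tangent inequality
$$x_0e^z\ge p\big(z+1-\ln(p/x_0)\big)\qquad(x_0,p>0).\tag{6}$$

*Accounts.* We claim that the capital gained by account $\alpha=(i,\sigma,\tau)$ is at least
$$-p_\alpha\Big(\sigma\sum_tg_{t,i}+P_\alpha+2\tau\Lambda+\frac{V_i}{2\tau}\Big)-2\kappa\tau^2\,\mathbb 1\{\alpha\text{ is ever live}\}.\tag{7}$$
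If $p_\alpha=0$, this holds because stakes stay positive.

If $p_\alpha>0$, then $\tau\ge h_i$, so the account is never clipped. The rounds in which it is not live form an initial segment, on which $\sum_t|g_{t,i}|\le\tau+h_i\le2\tau$. If it is never live, (7) follows from $\Lambda\ge1$. Otherwise write its final stake as $\kappa\tau e^z$. Since $\ln(1-v)\ge-v-v^2$ for $|v|\le1/2$,
$$2\tau z\ge-\sigma\sum_tg_{t,i}-2\tau-\frac{V_i}{2\tau}-P_\alpha .$$
Applying (6) with $x_0=\kappa\tau$ and $p=p_\alpha$ proves (7).

*Funds.* Apply (6) with $x_0=\kappa\tau$, $p=n+\kappa\tau$ and $z=\tau Z/2$, and use $x_0\ln(1+n/x_0)\le n$. The capital gained by a fund is then at least
$$(n+\kappa\tau)Z-2n\Lambda/\tau .\tag{8}$$

*Summing.* An account that is ever live has $\tau<L_{T+1,i}$. The triangle inequality gives $\sum_iL_{T+1,i}^2\le T^2$. Together with (4), this shows that the terms proportional to $\kappa$ in (7) and (8) cost at most $\kappa\big(\frac{16}3T^2+5T\big)\le\epsilon$.

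Also, $\sum_\alpha p_\alpha\sigma\sum_tg_{t,i}=\sum_t\langle g_t,u\rangle$. Lemma 1 now gives
$$R_T(u)\le\epsilon+\int\Big[\sum_{i\in I_s}\Big(2\Lambda\tau_i(s)+\frac{V_i}{2\tau_i(s)}\Big)+\sum_{\tau\ge\lambda_s}\frac{2\Lambda}\tau+U_s\Big]ds .$$
By the choice of $\tau_i(s)$, the $i$-th summand is at most $4\Lambda\max\{\lambda_s,h_i\}+2\sqrt{2\Lambda V_i}$. The sum over scales is at most $4\Lambda/\lambda_s\le4\Lambda\sqrt{M_s}$. Integrating proves the lemma. ∎

### B.4 Proof of Theorem 2

*Proof:* Write $M=M_s$ and take $\lambda_s=h^\downarrow_M+M^{-1/2}$. Then
$$\sum_{i\in I_s}\max\{\lambda_s,h_i\}\le M\lambda_s+\sum_i(h_i-h^\downarrow_M)_+=\sqrt M+\sum_{j\le M}h^\downarrow_j .$$

The accounts $\alpha_i(s)$ are distinct and have scales at least $\lambda_s$. By (2), their premiums cancel in $U_s$, which leaves $U_s\le2\sum_{\tau\ge\lambda_s}\sum_t\Delta_{t,\tau}$.

In round $t$, coordinate $i$ contributes at no more than $\lceil\log_2T\rceil\le\Lambda$ scales. Each of its contributions at a scale $\tau\ge\lambda_s$ is at most
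$$\max\{h_{t+1,i},\lambda_s\}-\max\{h_{t,i},\lambda_s\}.$$
These differences telescope over $t$, so
$$U_s\le2\Lambda\sum_i(h_i-\lambda_s)_+\le2\Lambda\sum_{j\le M}h^\downarrow_j .$$
Substitute both estimates into Lemma 2 and use (5). ∎

### B.5 Proof of Theorem 3

*Proof:* Write $M=M_s$ and take $\lambda_s=M^{-1/2}$. Then
$$\int\sum_{i\in I_s}\max\{\lambda_s,h_i\}\,ds\le\|u\|_{2,1}+\sum_i|u_i|h_i .$$

At scale $\tau$, choose the fund $k_\tau=\lceil\ln_+(N_\tau/M)\rceil$. We have $P_{\alpha_i(s)}\le\sum_{\tau\ge\tau_i(s)}P_{i,\tau}$ and $\tau_i(s)\ge\max\{\lambda_s,h_i\}$. Inequality (3) with $I=I_s$ therefore gives
$$U_s\le\sum_\tau2\tau\big(k_\tau M+e^{-k_\tau}N_\tau\big).$$

Let $q_\tau=\sum_{j\le N_\tau}\min\{1,M/j\}$. If $N_\tau\le M$, the bracket equals $N_\tau=q_\tau$. Otherwise it is at most $M\ln(N_\tau/M)+2M$. In that case $q_\tau\ge M$ and $q_\tau\ge M\ln(N_\tau/M)$, so the bracket is at most $3q_\tau$.

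Since $j\le N_\tau$ exactly when $\tau<h^\downarrow_j$,
$$U_s\le6\sum_j\min\Big\{1,\frac Mj\Big\}\sum_{\tau<h^\downarrow_j}\tau\le12\sum_jh^\downarrow_j\min\Big\{1,\frac Mj\Big\}.$$
Substitute into Lemma 2 and use (5). ∎

## C Reductions for Policy Evaluation

### C.1 Proof of Proposition 2

*Proof:* Suppose first that a bound $G$ is known. We use the dimension-free algorithm of Cutkosky and Orabona (2018, Theorems 1 and 2), with adaptive gradient descent for the direction. Under (A1) it takes $O(d)$ time per round and guarantees
$$R_T(u)\le\epsilon G+O\big(\sqrt\Lambda\,E(u)+\Lambda G\|u\|\big).$$
Add its iterates to those of Theorem 2, as in Cutkosky (2019b), with $\epsilon=D/2$ for both. Call the sum $\mathcal A$. Compare one component with $u$ and the other with $0$. This shows that $\mathcal A$ has regret at most $GD$ at the origin, and $O(\log T)B(u)$ for $\|u\|\le D$. The same holds for shorter sequences, which can be padded with zero gradients.

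*Boxes.* When $\mathcal A$ proposes $x$, play its projection $w$. Pass back $\tilde g_i=g_i$ if $g_i(x_i-w_i)\ge0$, and $\tilde g_i=0$ otherwise. In the second case $g_i(w_i-u_i)\le0$ for all $u\in\mathcal W$. In both cases, therefore, $g_i(w_i-u_i)\le\tilde g_i(x_i-u_i)$. Since $|\tilde g_i|\le|g_i|$, the bound is preserved.

*General sets.* We use small separating steps, similar to the infeasible projections of Garber and Kretzu (2022). Give $\mathcal A$ the horizon $10T^4$, and let $\eta=G/(3T^2)$. While its proposal $x$ is farther than $D/T$ from $\mathcal W$, send it the auxiliary gradient
$$\eta\,\frac{x-\Pi_{\mathcal W}x}{\|x-\Pi_{\mathcal W}x\|}.$$
Then play $\Pi_{\mathcal W}x$ and send the true gradient.

Each auxiliary step adds at least $\eta D/T$ to the regret of $\mathcal A$ against every $u\in\mathcal W$. Each true step adds at least $-2GD$ to its regret at the origin. On any prefix of at most $10T^4$ steps, the number $n$ of auxiliary steps thus satisfies $n\eta D/T\le3GDT$. Hence $n\le9T^4$, and the horizon is never exhausted.

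The auxiliary gradients have total squared norm $n\eta^2\le G^2$. They therefore raise each of $C(u)$, $S(u,h)$ and $E(u)$ by at most $G\|u\|$. Dropping their positive regret terms preserves the upper bound, and playing $\Pi_{\mathcal W}x$ in place of $x$ costs at most $GD$ in total.

*Unknown $G$.* Start with the estimate $\hat G=0$ and play $0$. Whenever $\|g_t\|>\hat G$, set $\hat G=2\|g_t\|$ and restart in the next round. The norms that trigger restarts at least double, so these rounds cost at most $4GD$. The epochs with $\hat G\le G/T$ cost at most $2GD$ together. There are at most $\log_2T+2$ other epochs, and by monotonicity each costs $O(\log T)B(u)$. ∎

### C.2 Proof of Corollary 1

*Proof:* Let $z_t$ be the iterates, and let $\xi_t=g_t-\hat g_t$. Following Nemirovski et al. (2009), let $z'_t$ be the iterates of a second copy of the algorithm, run on $\xi_t$. Since $\mathcal L$ is convex-concave,
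$$T\big(\mathcal L(\bar\theta,y)-\mathcal L(\theta,\bar y)\big)\le\sum_t\langle\hat g_t,z_t-u\rangle+\sum_t\langle\xi_t,z'_t-u\rangle+\sum_t\langle\xi_t,z_t-z'_t\rangle .$$
We have $\|\xi_t\|\le2G$ and $|\xi_{t,i}|\le|\hat g_{t,i}|+|g_{t,i}|$. Proposition 2 therefore bounds the first two sums by $O(\log^2T)B(u)$, for every outcome and all $u\in\mathcal Z$. The last sum does not involve $u$ and has mean zero. ∎
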